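# SAMPLED-DATA BOUNDARY NULL CONTROL OF SEMILINEAR PARABOLIC PDES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies Dirichlet boundary control with Zero-Order-Hold (ZOH) of reaction-diffusion equations. The reaction term is globally Lipschitz in the state, vanishes at zero, and is only measurable in time and space. The sampling times are known in advance and accumulate at a terminal time $T$. Suppose that a smooth domain lies in a ball of radius $R$ and is actuated on the part of its boundary that faces away from the center. It is shown that every square-integrable state can be driven to zero at time $T$ if the sampling periods are eventually at most $\ell(T-t)^2$ with $\ell<2\pi/R^2$. For an arbitrary open actuated part, the same holds with a non-explicit constant. On the unit interval, with one end actuated and the other held at zero, the constant $2\pi$ is exact for every such reaction term: if the periods are eventually at least $\ell(T-t)^2$ with $\ell>2\pi$, then two different trajectories cannot meet at time $T$.

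## 1. Introduction

Sampled-data control of parabolic Partial Differential Equations (PDEs) has mainly been studied for asymptotic stabilization. Karafyllis and Krstic [1] proved that the reduced model and backstepping boundary feedback laws for linear 1-D plants remain exponentially stabilizing under ZOH, for every sufficiently fine schedule. Periodic sampling of general linear systems was treated in [2], distributed actuation of semilinear plants in [3], and event-triggered boundary control in [4].

Without a hold device, the state can be driven exactly to zero at a prescribed time. This was shown in [5] for linear 1-D plants, and in [6] for globally Lipschitz semilinear plants in any dimension. Time-varying feedback laws with this property were constructed in [7]. Actuation at discrete times has been used for rapid and finite-time stabilization when it acts in the interior of the domain [8,9]. None of these works determines how often a held boundary input must be updated in order to bring the state to zero.

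The present work addresses this question for $x_t=\Delta x+f(t,z,x)$, where $f$ is globally Lipschitz in $x$, measurable in $(t,z)$, and $f(t,z,0)=0$. The actuation is of Dirichlet type. Three results are proved for sampling periods of order $\ell(T-t)^2$.

- In any dimension, $\ell<2\pi/R^2$ suffices for a known schedule, if the domain lies in a ball of radius $R$ and the boundary points facing away from its center are actuated (Theorem 3.1).
- For any open actuated part, a sufficiently small $\ell$, independent of $f$ and $T$, suffices for a known schedule (Theorem 3.2).
- On the unit interval with one actuated end, no nonzero state can be driven to zero when $\ell>2\pi$. When $\ell<2\pi$, the supremum of the exponents $\gamma$ for which the decay $\exp(-\gamma/(T-t))$ is achievable is $\pi^2/\ell^2-1/4$ (Theorems 3.1 and 3.3).

Eigenfunction expansions, on which [1] and [5] rely, do not decouple these plants. We use weighted energy (Carleman) estimates in the time variable $s=1/(T-t)$. In this variable, weighted solutions of the adjoint equation are almost band-limited, so their boundary flux is controlled by its averages over the sampling intervals. Conversely, a weighted input that drives the state to zero has almost no low frequencies, which is impossible for a slowly switching signal.

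Several ingredients come from earlier work. The duality and fixed point scheme is that of [6]. Gaussian weights were used for the 1-D heat equation in [10], and the commutator computation is of the type used in [11]. Backward uniqueness without boundary conditions was proved by Carleman estimates in [12], for exterior domains. Wirtinger's inequality was applied to sampled-data systems in [13] and to sharp sampling thresholds for the Fourier transform in [14]. The relation between spectral gaps and oscillation is classical [15,16].

Section 2 defines the solutions. The main results are stated and discussed in Section 3 and proved in Section 4. An example and concluding remarks follow in Sections 5 and 6. Two auxiliary lemmas are proved in the Appendix.

**Notation.**

* $\Omega\subset\mathbb R^n$ is a bounded, connected, open set with smooth boundary and outer normal $\nu$. The set $\Gamma\subseteq\partial\Omega$ is non-empty and relatively open.
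* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$, and with a subscript $\Gamma$ to $L^2(\Gamma)$. The profile of $x$ at time $t$ is $x[t]$.
* Functions of $t$ are also regarded as functions of $s=1/(T-t)$, so that $\partial_t=s^2\partial_s$.
* $|||\cdot|||$ is the $L^2$ norm on $\mathbb R\times\Omega$ or $\mathbb R\times\Gamma$, with $s$ as the time variable.
* $\mathcal W(J)=H^1(J;L^2(\Omega))\cap L^2(J;H^2(\Omega)\cap H_0^1(\Omega))$ for an interval $J$.
* The spectrum of a function of $s$ is the support of its Fourier transform, in angular frequency.

## 2. Solutions Under Accumulating Sampling Times

A *schedule* is a sequence $0=\tau_0<\tau_1<\dots$ with limit $T<\infty$. Consider the system

$$x_t=\Delta x+f(t,z,x)\quad\text{in }(0,T)\times\Omega,\qquad x[0]=x_0\in L^2(\Omega),\tag{2.1}$$

$$x=u(t)\text{ on }\Gamma,\quad x=0\text{ on }\partial\Omega\setminus\Gamma,\qquad u(t)=u_j\in L^2(\Gamma)\text{ for }t\in[\tau_j,\tau_{j+1}).\tag{2.2}$$

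**(H):** *The real function $f$ is measurable in $(t,z)$, satisfies $f(t,z,0)=0$, and is Lipschitz in $x\in\mathbb R$ with a constant $L$ independent of $(t,z)$.*

Let $\tilde u_j$ be the harmonic function with the boundary values (2.2). The map $u_j\mapsto\tilde u_j$ is bounded into $H^{1/2}(\Omega)$ [17], hence compact into $L^2(\Omega)$. A *solution* is a function $x\in C([0,T);L^2(\Omega))$ such that

$$x[t]=\tilde u_j+e^{(t-\tau_j)\Delta}(x[\tau_j]-\tilde u_j)+\int_{\tau_j}^te^{(t-t')\Delta}f(t',\cdot,x[t'])\,dt',\quad t\in[\tau_j,\tau_{j+1}],\tag{2.3}$$

where $e^{t\Delta}$ is the Dirichlet heat semigroup. Under (H), the contraction principle gives a unique solution.

For a bounded potential $a(t,z)$ and $\varphi\in\mathcal W(0,T)$, put

$$\mathcal L_a\varphi=-\varphi_t-\Delta\varphi-a\varphi,\qquad y_j(\varphi)=\int_{\tau_j}^{\tau_{j+1}}\partial_\nu\varphi\,dt\in L^2(\Gamma).$$

If $f=ax$ and $\varphi$ vanishes near $t=T$, then Green's formula gives

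$$\langle x_0,\varphi[0]\rangle=\int_0^T\langle x,\mathcal L_a\varphi\rangle\,dt+\sum_j\langle u_j,y_j(\varphi)\rangle_\Gamma.\tag{2.4}$$

The speed of a schedule is measured by

$$\ell^-=\liminf_{j\to\infty}\frac{\tau_{j+1}-\tau_j}{(T-\tau_j)^2},\qquad\ell^+=\limsup_{j\to\infty}\frac{\tau_{j+1}-\tau_j}{(T-\tau_j)^2}.$$

We call $s_j=1/(T-\tau_j)$ the *nodes* and write $I_j=[s_j,s_{j+1})$. Then $\liminf|I_j|\ge\ell^-$. If $\ell^+<\infty$, then $\limsup|I_j|=\ell^+$.

## 3. Null Control Under Sampled-Data Implementation

### 3.I. Sufficient Sampling Rates

For $\gamma>0$, a schedule is called *$\gamma$-stabilizing* if there are maps $k_j:L^2(\Omega)\to L^2(\Gamma)$ and a constant $G$ such that every solution of (2.1), (2.2) with $u_j=k_j(x[\tau_j])$ satisfies

$$\|x[t]\|+\|u(t)\|_\Gamma\le G\exp\left(-\frac{\gamma}{T-t}\right)\|x_0\|,\qquad t\in[0,T).\tag{3.1}$$

**Theorem 3.1:** *Assume (H). Let $z_0\in\mathbb R^n$ and $R>0$ be such that $|z-z_0|\le R$ on $\Omega$ and $\Gamma\supseteq\{z\in\partial\Omega:(z-z_0)\cdot\nu>0\}$. If $\gamma>0$ and*

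$$\ell^+R\sqrt{\gamma+R^2/4}<\pi,\tag{3.2}$$

*then the schedule is $\gamma$-stabilizing. In particular, every schedule with $\ell^+<2\pi/R^2$ is $\gamma$-stabilizing for some $\gamma>0$.*

**Theorem 3.2:** *For every $\Omega$ and $\Gamma$ there are constants $\ell_0,\gamma>0$, depending only on $\Omega$ and $\Gamma$, such that under (H) every schedule with $\ell^+<\ell_0$ is $\gamma$-stabilizing.*

### 3.II. The Converse in One Dimension

**Theorem 3.3:** *Assume (H), and let $\Omega=(0,1)$, $\Gamma=\{1\}$. Suppose that $\gamma\ge0$ and*

$$\ell^-\sqrt{\gamma+1/4}>\pi.\tag{3.3}$$

*Let $x,\bar x$ be solutions of (2.1), (2.2) on this schedule, with arbitrary initial states and inputs. If $e^{\gamma/(T-t)}\|x[t]-\bar x[t]\|\to0$ as $t\to T$, then the two solutions and their inputs coincide on $[0,T)$. In particular, if $\ell^->2\pi$, then no nonzero initial state can be driven to zero at time $T$.*

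### 3.III. Discussion of the Main Results

On the unit interval, Theorem 3.1 applies with $z_0=0$ and $R=1$. If $\ell^-=\ell^+$, then (3.2) and (3.3) are complementary, apart from the case of equality. The reaction term therefore affects neither the critical sampling rate nor the best decay exponent.

Theorem 3.3 concerns individual trajectories and puts no bound on the input. Consequently, it also restricts event-triggered and self-triggered controllers.

The constant in Theorem 3.1 is also exact for the unit ball of $\mathbb R^3$ with $f=a(t,|z|)x$. In that case the spherical mean of $x$, multiplied by the radius, solves the 1-D problem. Optimality is not claimed for other domains.

The maps $k_j$ depend on $f$ and on the whole schedule. They are obtained by selection, and their continuity is not asserted. In contrast with [1], no robustness to perturbations of the schedule is claimed.

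## 4. Proofs of Main Results

Theorems 3.1 and 3.3 use the following identity with opposite signs. It is proved in the Appendix.

**Lemma 4.1:** *Let $\mu>0$, $\vartheta=\mu(4\mu-1)$ and $\Phi_0=\mu|z|^2s-\beta(s)$, where $E=\beta'$ is locally Lipschitz. Put*

$$D=-\partial_s+\frac{4\mu}s\Big(z\cdot\nabla+\frac n2\Big),\qquad S=s^{-2}\Delta+\vartheta|z|^2+E.$$

*Then $e^{\pm\Phi_0}(-\partial_s\mp s^{-2}\Delta)e^{\mp\Phi_0}=D\mp S$. Every real $w\in\mathcal W(\mathbb R)$ with compact support in $s>0$ satisfies*

$$\langle Sw,w\rangle=-s^{-2}\|\nabla w\|^2+\vartheta\|zw\|^2+E\|w\|^2,\tag{4.1}$$

$$-2\int\langle Dw,Sw\rangle ds=\int\left[\frac{8\mu-2}{s^2}\|\nabla w\|^2+8\mu\vartheta\|zw\|^2-sE'\|w\|^2-\frac{4\mu}{s^2}\int_{\partial\Omega}(z\cdot\nu)|\partial_\nu w|^2\right]\frac{ds}s.\tag{4.2}$$

The next result converts a Carleman estimate with continuous observation into a sampled-data controller. For a real weight $\Phi(s,z)$, of class $C^1$ in $s$ and $C^2$ in $z$, put $b=2\nabla\Phi/s$ and $V=|b|^2/4-\Phi_s$. Then

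$$P:=e^{\Phi}(-\partial_s-s^{-2}\Delta)e^{-\Phi}=-\partial_s-s^{-2}\Delta+s^{-1}\big(b\cdot\nabla+\tfrac12\operatorname{div}b\big)-V.$$

**Proposition 4.2:** *Assume (H), and let $B,K>0$ and $\gamma_1>\gamma>0$. Suppose that for every large $s_*$ there are functions $\Phi(s,z)$ and $\lambda(s)$, defined for $s\ge s_*$, with the following properties, where $C$ is independent of $s_*$.*

**(W1)** *The functions $b,\operatorname{div}b,V,\lambda$ are Lipschitz in $s$, and*
$$|b|\le B,\quad-C\le V\le K^2,\quad 1/s\le\lambda\le C,$$
$$|\operatorname{div}b|+s|b_s|+s|\operatorname{div}b_s|\le C,\qquad s|V_s|+s|\lambda'|\le C\lambda.$$

**(W2)** *Every real $w\in\mathcal W(\mathbb R)$ vanishing for $s\le s_*$ satisfies, with $F=s^{-3/2}\partial_\nu w|_\Gamma$,*
$$N(w)^2:=\int\big(\lambda\|w\|^2+s^{-2}\|\nabla w\|^2+s^{-4}\|\Delta w\|^2\big)\frac{ds}s\le C|||Pw|||^2+C|||F|||^2.$$

**(W3)** *$\Phi(s,z)\ge\Phi(s_*,z')+s_*$ for all $s\in[2s_*,3s_*]$ and $z,z'\in\Omega$.*

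**(W4)** *For each $s_*$, the function $\Phi+\gamma_1s$ is bounded above.*

*Then every schedule with $BK\ell^+<\pi$ is $\gamma$-stabilizing.*

**Proof:** Choose $d_0>0$ and $d>\ell^++d_0$ with $BKd<\pi$. Delete every node that is closer than $d_0$ to the last retained node. Eventually $d_0\le|I_j|\le d$. An input that is held on this thinner schedule is also held on the original one, so we use the thinner schedule in Steps 1–5.

Let $s_*$ be a large node. Until $s_*$ is fixed, constants are independent of it. All coefficients, including the powers of $s$, are extended to $s<s_*$ by their values at $s_*$.

*Step 1: High frequencies.* Fix $BK<\omega_0<\omega_1<\pi/d$. Let $\Pi$ be a Fourier multiplier in $s$ whose symbol is smooth, takes values in $[0,1]$, vanishes on $(-\infty,\omega_0]$ and equals $1$ on $[\omega_1,\infty)$. The derivative of the symbol is smooth and compactly supported. Hence, for a Lipschitz function $c$, the kernel of the commutator $[\Pi,c]$ is bounded by $C_m(1+|s-s'|)^{-m}\sup_{[s,s']}|c'|$ for every $m$.

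Between $s$ and $s'$, the function $\lambda$ and the powers of $s$ change by at most a factor $(1+|s-s'|)^C$. For $w$ as in (W2), Young's inequality therefore gives

$$|||[\Pi,P]w|||^2\le C\int\big(s^{-6}\|\Delta w\|^2+s^{-4}\|\nabla w\|^2+\lambda^2s^{-2}\|w\|^2\big)ds\le\frac C{s_*}N(w)^2.\tag{4.3}$$

Put $W=\Pi w$, $X=|||W|||$, $Y=|||s^{-1}\nabla W|||$ and $Z=|||PW|||$. The real and imaginary parts of $\int\langle PW,W\rangle ds$ give

$$Y^2\le K^2X^2+ZX,\qquad\omega_0X^2\le BXY+ZX.$$

The first inequality implies $Y\le KX+Z/(2K)$. Since $\omega_0>BK$, we obtain $X+Y\le CZ$.

It follows that $|||W_s+s^{-2}\Delta W|||\le CZ$. The cross term in the square of this norm is $\int(s^{-2})'\|\nabla W\|^2ds\ge-2Y^2/s_*$, so $|||s^{-2}\Delta W|||\le CZ$. The trace inequality $\|\partial_\nu W\|_\Gamma^2\le C\|\nabla W\|\|\Delta W\|$ then gives $|||s^{-3/2}\partial_\nu W|||\le CZ$. Commuting $\Pi$ with $s^{-3/2}$ and using (4.3), we get

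$$|||\Pi F|||\le C|||Pw|||+Cs_*^{-1/2}\big(N(w)+|||F|||\big).\tag{4.4}$$

*Step 2: Sampling.* On $\Gamma$, put $\varrho=s^{-1/2}e^{-\Phi}$ and $g=\varrho_s/\varrho$. By (W1), $|g|\le C$ and $|g_s|\le C/s_*$. Notice that $\int_{I_j}\varrho F\,ds=y_j(e^{-\Phi}w)$. Define

$$F_1=\frac{\int_{I_j}\varrho F\,ds}{\int_{I_j}\varrho\,ds}\ \text{ on }I_j,\qquad H=\frac1\varrho\int_{s_*}^s\varrho\,(F-F_1)\,ds',$$

and extend both functions by zero to $s<s_*$. Then $H_s+gH=F-F_1$, and $H$ vanishes at every node. Wirtinger's inequality gives $|||H|||\le(d/\pi)|||H_s|||$.

Since $H$ is real, Plancherel's theorem gives $|||H_s|||^2\le\omega_1^2|||H|||^2+2|||\Pi H_s|||^2$. An integration by parts gives

$$|||\Pi H_s|||^2\le|||\Pi H_s+g\Pi H|||^2+\frac C{s_*}|||H|||^2,$$

and $\Pi H_s+g\Pi H=\Pi(F-F_1)-[\Pi,g]H$. Therefore

$$|||H_s|||^2\le\Big(\omega_1^2+\frac C{s_*}\Big)\frac{d^2}{\pi^2}|||H_s|||^2+C|||\Pi F|||^2+C|||F_1|||^2.$$

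For large $s_*$, the first term on the right is absorbed because $\omega_1d<\pi$. Hence $|||F|||\le C|||\Pi F|||+C|||F_1|||$. Combining this with (4.4) and (W2), we obtain for large $s_*$

$$N(w)^2\le C|||Pw|||^2+C\sum_{s_j\ge s_*}s_j\big\|e^{\Phi(s_j,\cdot)}y_j(e^{-\Phi}w)\big\|_\Gamma^2.\tag{4.5}$$

*Step 3: Observability.* Let $|a|\le L$ and $\varphi\in\mathcal W(0,T)$. Let $\chi(s)$ be a smooth cutoff that rises from $0$ to $1$ on $[s_*,s_*+d_0]$. By (W4), $w=e^\Phi\chi\varphi$ belongs to $\mathcal W(\mathbb R)$, and

$$Pw=s^{-2}e^\Phi\chi\mathcal L_a\varphi+s^{-2}aw-\chi'e^\Phi\varphi.$$

Since $N(w)\ge|||w/s|||$, the term $s^{-2}aw$ is absorbed in (4.5) for large $s_*$. Put

$$A=\min_{2s_*\le s\le3s_*}\|\varphi\|,\qquad Q^2=\int_0^{T-1/(3s_*)}\|\mathcal L_a\varphi\|^2dt,\qquad\Phi_*=\max_z\Phi(s_*,z).$$

The standard parabolic estimates, applied backwards from the time where the minimum is attained, give

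$$\|\varphi\|\le C(A+Q)\ \text{ for }s\le2s_*,\qquad\int_{\{s\le s_*+d\}}\|\Delta\varphi\|^2dt\le Cs_*(A+Q)^2.$$

Thus $\chi'e^\Phi\varphi$ and the first term of the sum contribute at most $Cs_*^2e^{2\Phi_*}(A+Q)^2$ to the right side of (4.5). By (W3), the left side is at least $e^{2\Phi_*+2s_*}A^2/(9s_*)$. Fix $s_*$ so large that the terms containing $A$ on the right are absorbed. For a fixed $\gamma'\in(\gamma,\gamma_1)$, property (W4) now gives

$$\|\varphi[0]\|^2\le C\int_0^Te^{-2\gamma's}\|\mathcal L_a\varphi\|^2dt+C\sum_je^{-2\gamma's_j}\|y_j(\varphi)\|_\Gamma^2,\tag{4.6}$$

with the same $C$ for all $|a|\le L$.

*Step 4: Linear plants.* By (4.6) and the Riesz theorem, there is a pair $(x,u)$ that satisfies (2.4) for all $\varphi\in\mathcal W(0,T)$, together with

$$\int_0^Te^{2\gamma's}\|x[t]\|^2dt+\sum_je^{2\gamma's_j}\|u_j\|_\Gamma^2\le C\|x_0\|^2.$$

Every square-integrable function that vanishes near $T$ equals $\mathcal L_a\varphi$ for some $\varphi$ vanishing near $T$. Hence (2.4) identifies $x$ with the solution for $f=ax$ and input $u$.

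For $t\in[\tau_j,\tau_{j+1}]$ and $t'\in[\tau_{j-1},\tau_j]$, formula (2.3) gives $\|x[t]\|\le C(\|x[t']\|+\|u_{j-1}\|_\Gamma+\|u_j\|_\Gamma)$. Averaging over $t'$ costs a factor $Cs_j$. This proves (3.1) for the open-loop input $u$, with $G$ independent of $a$.

*Step 5: Semilinear plants.* Fix $x_0$. Let $\mathcal A$ be the set of potentials with $|a|\le L$, in the weak-* topology. Let $\mathcal X(a)$ be the set of solutions for $f=ax$ that satisfy (3.1) with some held input. It is non-empty and convex.

The union of the sets $\mathcal X(a)$ is relatively compact in $L^2((0,T)\times\Omega)$. This follows from the compactness of $u_j\mapsto\tilde u_j$, the Aubin–Lions lemma on each sampling interval, and the bound (3.1) near $T$. Let $\mathcal K$ be its closed convex hull. On $\mathcal A\times\mathcal K$, consider the map

$$(a,\xi)\mapsto\{a'\in\mathcal A:a'\xi=f(\cdot,\cdot,\xi)\}\times\mathcal X(a).$$

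Its values are non-empty and convex. Its graph is closed: the product of a weak-* convergent sequence of potentials and a strongly convergent sequence of states converges weakly, and the inputs converge weakly along a diagonal subsequence, so one can pass to the limit in (2.3) and (3.1).

A map with these properties on a compact convex subset of a locally convex space has a fixed point [18]. The fixed point is a solution of (2.1), (2.2) that satisfies (3.1).

*Step 6: Feedback.* Return to the original schedule. Let $J_j(\xi)$ be the infimum of $\sup_{t\ge\tau_j}e^{\gamma s}(\|x[t]\|+\|u(t)\|_\Gamma)$ over all held inputs, with $x[\tau_j]=\xi$. By Step 5, $J_0(x_0)\le G\|x_0\|$.

If $0<J_j(\xi)<\infty$, let $k_j(\xi)$ be the first value of an input with cost at most $(1+2^{-j})J_j(\xi)$. Otherwise put $k_j(\xi)=0$. In closed loop, both $J_{j+1}(x[\tau_{j+1}])$ and the cost on $[\tau_j,\tau_{j+1})$ are at most $(1+2^{-j})J_j(x[\tau_j])$. Hence (3.1) holds with the constant $e^2G$. ◁

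It remains to construct the weights.

**Proof of Theorem 3.1:** Take $z_0=0$. By (3.2), we can choose $\varepsilon\in(0,1/8)$, $\mu=1/4+\varepsilon$, and constants $E_\infty,K>0$ such that

$$\gamma_1:=E_\infty-\mu R^2>\gamma,\qquad K^2>\vartheta R^2+E_\infty,\qquad4\mu RK\ell^+<\pi.$$

Here $\vartheta=4\mu\varepsilon$. Put $B=4\mu R$, $\delta=\varepsilon\sqrt\vartheta/5$, $\Lambda=2\mu R^2+4$ and $\hat s=\Lambda s_*^2/\delta$. Define

$$\alpha_1=(s/\hat s)^{4\varepsilon},\quad\alpha_2=(\hat s/s)^2,\quad M=\frac1{\alpha_1+\alpha_2},\quad E=\min\Big\{E_\infty,\ \frac\delta{\hat s}(\alpha_1-\alpha_2)\Big\}.$$

Let $\Phi=\Phi_0+\frac12\log M$, with $\Phi_0$ as in Lemma 4.1. The function

$$q=-\frac{sM'}M=\frac{4\varepsilon\alpha_1-2\alpha_2}{\alpha_1+\alpha_2}$$

takes values in $[-2,4\varepsilon]$, and $s|q'|\le C$. Moreover, $b=4\mu z$ and $V=\vartheta|z|^2+E+q/(2s)$.

We have $E\ge-\Lambda$. Since $\min(\alpha_1,\alpha_2)\le\hat s/s$, we also have $s|E'|\le2|E|+4\delta/s$. Thus (W1) holds with $\lambda=|E|+1/s$.

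On $[s_*,3s_*]$ we have $E=-\Lambda s_*^2/s^2+O(s_*^{-2})$. Hence $-\int_{s_*}^sE\ge\Lambda s_*/2-1$ for $s\in[2s_*,3s_*]$, which gives (W3). Property (W4) holds because $M\le1$ and $E=E_\infty$ for large $s$.

To prove (W2), we may assume by density that $w$ has compact support. Write $P=(D-q/(2s))-S$ and expand the square. Lemma 4.1 and the assumption on $\Gamma$ give

$$|||Pw|||^2+B|||F|||^2\ge|||Sw|||^2+\int\left[\frac{8\varepsilon-q}{s^2}\|\nabla w\|^2+(8\mu+q)\vartheta\|zw\|^2+(qE-sE')\|w\|^2\right]\frac{ds}s.$$

Both $8\varepsilon-q$ and $8\mu+q$ are at least $4\varepsilon$. Where $E<E_\infty$,

$$qE-sE'=-\frac{s(ME)'}M=-\frac\delta{\hat s}\,\frac{(4+8\varepsilon)\alpha_1\alpha_2}{\alpha_1+\alpha_2}\ge-\frac{5\delta}s.$$

Where $E=E_\infty$, we have $\alpha_1\ge E_\infty\hat s/\delta$ and $\alpha_2\le1$. So $q>0$ there for large $s_*$, and the same lower bound holds.

The identity $n\|w\|^2=-2\langle zw,\nabla w\rangle$ implies

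$$\mathcal E:=s^{-2}\|\nabla w\|^2+\vartheta\|zw\|^2\ge\sqrt\vartheta\,\|w\|^2/s.$$

By the choice of $\delta$, the expression in square brackets is therefore at least $3\varepsilon\mathcal E$. Finally, (4.1) and the definition of $S$ give

$$\frac{|E|}s\|w\|^2\le\frac{\mathcal E}s+\|Sw\|^2+\frac{\|w\|^2}{s^2},\qquad s^{-4}\|\Delta w\|^2\le C\big(\|Sw\|^2+\mathcal E+|E|\|w\|^2\big).$$

This proves (W2), and Proposition 4.2 applies. ◁

**Proof of Theorem 3.2:** We use the Fursikov–Imanuvilov estimate with boundary observation ([6]; see also [19]). There are a positive function $\alpha\in C^2(\overline\Omega)$ and a constant $C$, depending only on $\Omega$ and $\Gamma$, with the following property. For $T_1\in(0,1]$, $\theta=1/r+1/(T_1-r)$ and $\varphi(r,z)\in\mathcal W(0,T_1)$,

$$\iint e^{-2\alpha\theta}\big(\theta^3\varphi^2+\theta|\nabla\varphi|^2+\theta^{-1}|\Delta\varphi|^2\big)\le C\iint e^{-2\alpha\theta}|\varphi_r-\Delta\varphi|^2+C\int\!\!\int_\Gamma e^{-2\alpha\theta}\theta|\partial_\nu\varphi|^2.$$

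This is the usual statement, with the large parameter taken to be a fixed multiple of $T_1$.

Fix $\delta\in(0,1)$ with $\min\alpha\ge\delta(5\max\alpha+1)$. Put $r=1/s$, $T_1=(1+\delta)/s_*$, $\Phi=\log s-\alpha\theta$ and $\lambda=1$. For $s\ge s_*$,

$$s\le\theta\le(1+1/\delta)s,\qquad\theta_s=1-(T_1s-1)^{-2},\qquad|\theta_s|+s|\theta_{ss}|\le C.$$

Thus (W1) holds with $B$ and $K$ depending only on $\Omega$ and $\Gamma$. The quoted estimate, applied to $\varphi=e^{-\Phi}w$, gives (W2). We have $\theta\ge s_*/\delta$ at $s=s_*$ and $\theta\le5s_*$ on $[2s_*,3s_*]$, so (W3) holds. Property (W4) holds with $\gamma_1=\frac12\min\alpha$. Proposition 4.2 gives the result with $\ell_0=\pi/(BK)$ and $\gamma=\gamma_1/2$. ◁

The converse requires adjoint solutions whose boundary flux is almost a prescribed band-limited function. They are constructed in the Appendix.

**Lemma 4.3:** *Let $0<p<2\mu<1/2$ and $E_0>\max(0,\mu-p^2)$, and put $\sigma(E)=2p\sqrt{E-\mu+p^2}$. Let $E\ge E_0$, $\kappa=\sqrt E$, $\bar s\ge1$ and $\omega(s)=(1+\kappa|s-\bar s|)^{-1}$. Let $h$ be a real function with spectrum in $[-\sigma(E),\sigma(E)]$ and $|h|\le C_m\omega^m$ for all $m$. Then there is a smooth solution $\psi$ of $\psi_s+s^{-2}\psi_{zz}=0$ on $[1,\infty)\times[0,1]$, vanishing at $z=0$ and $z=1$, such that for all $m$*

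$$|\psi|+\kappa^{-2}|\psi_s|\le C_m'\kappa^{-1}s^{1/2}\omega^m\exp\big((E-\mu)(s-\bar s)+\mu(1-z^2)s-c_0(1-z)s\big),\tag{4.7}$$

$$-\psi_z(s,1)=s^{3/2}e^{(E-\mu)(s-\bar s)}(h+h^\sharp),\qquad|h^\sharp|\le C_m'\omega^me^{-c_0s}.\tag{4.8}$$

*The constants $c_0>0$ and $C_m'$ depend only on $p,\mu,E_0$ and the sequence $(C_m)$.*

**Proof of Theorem 3.3:** The difference of the two solutions satisfies a linear equation with a potential $|a|\le L$. We may therefore assume that $f=ax$ and $\bar x=0$.

By (3.3), we can choose $d<\ell^-$, $\varepsilon\in(0,1/8)$, $\mu=1/4-\varepsilon$, $p<2\mu$ and $E_0\in[1/8,\gamma+\mu)$ such that $\sigma(E_0)>\pi/d$. Indeed, $\sigma(E_0)\to\sqrt{\gamma+1/4}$ as $\mu\to1/4$, $p\to1/2$ and $E_0\to\gamma+1/4$. After inserting nodes at which $u$ does not jump, we have $d\le|I_j|\le2d$ for large $j$.

Call a bounded, locally Lipschitz function $E(s)$ *admissible* if $E\ge E_0$ and $s|E'|\le\varepsilon/8$. With $\beta'=E$, put

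$$\kappa=\sqrt E,\qquad\rho=e^{\beta-\mu s},\qquad\|v\|_E=|||e^{\beta-\mu z^2s}v|||.$$

A subscript $j$ on $\kappa$ or $\rho$ denotes the value at $s_j$. The constants $C$ below are independent of the admissible function $E$, including its size.

*Step 1: A Carleman estimate.* Now $\vartheta<0$ and $\mu\ge\varepsilon$, and the boundary term in (4.2) has a favorable sign. Hence (4.1) and (4.2) give

$$\begin{aligned}|||(D+S)w|||^2&\ge|||Sw|||^2+\int\big[8\varepsilon\big(E\|w\|^2-\langle Sw,w\rangle\big)+sE'\|w\|^2\big]\frac{ds}s\\&\ge\int\Big(7\varepsilon E-\frac{16\varepsilon^2}s\Big)\|w\|^2\frac{ds}s.\end{aligned}$$

Take $w=e^{-\Phi_0}v$ and absorb the potential. Every $v\in\mathcal W(\mathbb R)$ with compact support in $s\ge C$ then satisfies

$$\|\kappa s^{-1/2}v\|_E\le C\|s^{-2}(v_t-v_{zz}-av)\|_E.\tag{4.9}$$

*Step 2: Initial integrability.* Choose $E_1\in(E_0,\gamma+\mu)$ and $z_1\in(0,1)$ with $E_1-\mu z_1^2<\gamma$. Let $\theta(z)$ be a smooth cutoff that equals $1$ on $[0,z_1]$ and vanishes near $z=1$. Let $\chi(t)$ equal $1$ near $T$ and vanish outside a small neighborhood of $T$.

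The local energy inequality gives

$$\int_t^T\!\!\int_{\operatorname{supp}\theta'}x_z^2\,dz\,dt'=O\Big(\sup_{t'\ge t}\|x[t']\|^2\Big)=O\big(e^{-2\gamma/(T-t)}\big).$$

Thus $v=\chi\theta x$ has a square-integrable source. Since $v[t]\to0$, its extension by zero beyond $T$ is a strong solution.

Apply (4.9) to $v$ with $\beta=E_1s$, and with $T$ replaced by $T+\delta$. On $\operatorname{supp}\theta'$ the weight is at most $\exp(\max(0,E_1-\mu z_1^2)/(T-t))$, so the right side stays bounded as $\delta\downarrow0$. Fatou's lemma gives $\|s^{-1/2}v\|_{E_1}<\infty$. For $z\ge z_1$, the assumed decay of $x$ gives the corresponding bound directly.

Testing the equation with $\sin\pi z$ on $[\tau_j,\tau_{j+1}]$ gives $|u_j|=O(s_j^2e^{-\gamma s_j})$.

Let $s_*$ be a large node, normalize $\beta(3s_*)=0$, and put

$$U_j=\rho_j|u_{j-1}|,\qquad\mathbf U=\sum_{s_j\ge s_*}\frac{\kappa_jU_j^2}{s_j},\qquad\mathbf X=\|\kappa s^{-1/2}x\mathbf 1_{s\ge s_*}\|_E^2.$$

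From now on we only use admissible functions that equal $E_0$ for large $s$. For these, the above bounds show that $\mathbf U$, $\mathbf X$ and $\|x\mathbf 1_{s\ge s_*}\|_E$ are finite. We write $C_*$ for constants that may depend on $x$ and $s_*$, but not on $E$. The constants $C$ do not depend on $s_*$.

*Step 3: The input controls the state.* Let $\zeta$ be a smooth function on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[dE_0/2,\infty)$. For $s\in I_j$ with $j$ large, put

$$\xi=\zeta\big(\kappa s(1-z)\big)\left[u_j-(u_j-u_{j-1})\,\zeta\big(\kappa_j^2(s-s_j)\big)\operatorname{erf}\frac{1-z}{2\sqrt{t-\tau_j}}\right].$$

This function is continuous in time with values in $L^2(0,1)$, and it has the same boundary values as $x$. The error function factor solves the heat equation, and its $z$-derivative is at most $C/(1-z)$ in modulus. Hence

$$|\xi|+s^{-2}|\xi_t-\xi_{zz}|\le C\kappa^2\big(|u_j|+|u_{j-1}|\mathbf 1_{s-s_j\le C/\kappa^2}\big)\mathbf 1_{1-z\le C/(\kappa s)}.$$

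In this boundary layer the weight is at most $C\rho$. Also, $\int_{I_j}\rho^2ds\le C\rho_{j+1}^2/\kappa_j^2$, because $\rho'/\rho=E-\mu$. The squared weighted norm of the right side over $I_j$ is therefore at most $C\kappa_j(U_j^2+U_{j+1}^2)/s_j$.

By parabolic regularity, $x-\xi$ is locally in $\mathcal W$. Multiply it by time cutoffs that rise on $[s_*,s_*+1]$ and fall on a unit interval tending to infinity. Estimate (4.9) and Step 2 give

$$\mathbf X\le C\mathbf U+C_*\sup E.\tag{4.10}$$

*Step 4: Two test functions.* For large $\bar s$, let $J=[\bar s-\bar s^{1/4},\bar s+\bar s^{1/4}]$. Let $\chi\ge0$ be supported in $J$, equal to $1$ on its middle half, and bounded together with its first two derivatives. Since $s|E'|\le\varepsilon/8$, the function

$$\bar\rho(s)=\rho(\bar s)e^{(E(\bar s)-\mu)(s-\bar s)}$$

is comparable to $\rho$ on $J$, and $\kappa$ is comparable to $\kappa(\bar s)$ there.

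Take $\psi$ from Lemma 4.3, with the constant $E(\bar s)$. Use in (2.4) the test functions

$$\varphi=\rho(\bar s)\chi\psi\qquad\text{and}\qquad\varphi=\rho(\bar s)\bar s^{-2}\partial_t(\chi\psi).$$

Where $\chi'\ne0$, we have $\omega^8\le C\bar s^{-2}$. By (4.7), the first test function satisfies

$$|s^{-2}\mathcal L_a\varphi|\le C\kappa^{-1}\bar s^{-3/2}\,\omega\,e^{-c_0(1-z)s}e^{\beta-\mu z^2s}.$$

The second satisfies the same bound multiplied by $\kappa^2$, because $\partial_t$ commutes with $\partial_t+\partial_z^2$. The Cauchy–Schwarz inequality and (4.8) give

$$\left|\int u\,s^{-1/2}\chi\bar\rho\,(h+h^\sharp)\,ds\right|\le C\kappa^{-3/2}\bar s^{-2}\|x\mathbf 1_J\|_E,\tag{4.11}$$

$$\left|\sum_m(u_m-u_{m-1})\big(s^{3/2}\chi\bar\rho\,(h+h^\sharp)\big)(s_m)\right|\le C\kappa^{1/2}\|x\mathbf 1_J\|_E.\tag{4.12}$$

*Step 5: The state controls the input.* Fix $\sigma_1\in(\pi/d,\sigma(E_0))$. Ingham's inequality [15] states that, for $d$-separated points $s_m$,

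$$\sum|c_m|^2\le C\int_{-\sigma_1}^{\sigma_1}\Big|\sum c_me^{is_m\upsilon}\Big|^2d\upsilon.$$

By duality, for each large $m$ there is a real function $h_m$ with spectrum in $[-\sigma_1,\sigma_1]$ and $|h_m|\le C$, which equals $1$ at $s_m$ and vanishes at the other large nodes.

Fix a Schwartz function $h_\circ\ge0$ with $h_\circ(0)=1$ and spectrum in $[-\sigma_2,\sigma_2]$. Here $\sigma_2>0$ is so small that $\sigma_1+\sigma_2\sqrt E\le\sigma(E)$ for all $E\ge E_0$. For $s_j\ge2s_*$, let $J_j=\{s:|s-s_j|\le5s_j^{1/4}\}$ and

$$Y_j=\kappa_j^{1/2}s_j^{-3/2}\|x\mathbf 1_{J_j}\|_E+e^{-c_0s_j/2}\max_{s_m\in J_j}U_m.$$

Notice that $\rho|u|\le CU_{m+1}$ on $I_m$. This bounds the terms containing $h^\sharp$ in (4.11) and (4.12).

Apply (4.12) with $\bar s=s_m$ and $h=h_m(s)h_\circ(\kappa_m(s-s_m))$. We get

$$\rho_m|u_m-u_{m-1}|\le CY_j\qquad\text{whenever }|s_m-s_j|\le3s_j^{1/4}.\tag{4.13}$$

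Next apply (4.11) with $h=h_\circ(\kappa(\bar s)(s-\bar s))$ and $\bar s=s_j\pm\frac32s_j^{1/4}$. Take the plus sign if $E(s_j)\ge\mu$, and the minus sign otherwise. The function $s^{-1/2}\chi\bar\rho h$ is non-negative, and its integral is at least $\rho(\bar s)\bar s^{-1/2}/(C\kappa_j)$. The corresponding weighted average $\bar u$ of $u$ over $J$ therefore satisfies $\rho(\bar s)|\bar u|\le CY_j$.

By the choice of sign, $\rho\ge\rho_j/C$ between $s_j$ and the far end of $J$. This interval contains at most $Cs_j^{1/4}$ nodes, and $|u_{j-1}-\bar u|$ is at most the sum of the moduli of the jumps at those nodes. By (4.13),

$$U_j\le Cs_j^{1/4}Y_j.$$

Square this inequality, multiply by $\kappa_j/s_j$ and sum over $s_j\ge2s_*$. A point $s$ belongs to at most $Cs^{1/4}$ of the intervals $J_j$. Hence

$$\mathbf U\le\frac C{s_*}(\mathbf X+\mathbf U)+C_*\sup E.\tag{4.14}$$

*Step 6: Conclusion.* Fix $s_*$ large, independently of $E$. Since $\mathbf X$ and $\mathbf U$ are finite, (4.10) and (4.14) give $\mathbf X\le C_*\sup E$. For $\bar E\ge E_0$ and $s^*>4s_*$, use the admissible function

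$$E(s)=\max\Big\{E_0,\ \bar E-\frac\varepsilon8\log^+\frac s{s^*}\Big\}.$$

On $[4s_*,s^*]$ we have $\beta\ge\bar Es_*$. Consequently,

$$e^{2\bar Es_*-2\mu s^*}\int_{4s_*}^{s^*}\|x\|^2\frac{ds}s\le C_*.$$

Letting $\bar E\to\infty$ shows that $x=0$ for $s\ge4s_*$.

Finally, suppose that $x[\tau_{j+1}]=0$. By (2.3), $x[\tau_{j+1}]-u_jz\in H_0^1(0,1)$, so $u_j=0$. A solution of $x_t=x_{zz}+ax$ with bounded $a$, homogeneous Dirichlet conditions and zero final state vanishes identically [20]. Hence $x=0$ on $[\tau_j,\tau_{j+1}]$. Backward induction gives $x\equiv0$ and $u\equiv0$. ◁

## 5. Illustrative Example

Consider the Fisher equation with a bounded, measurable growth rate $q$:

$$x_t=x_{zz}+q(t,z)\,x(1-x),\qquad x(t,0)=0,\quad x(t,1)=u(t).\tag{5.1}$$

Let the input be held between the times $\tau_j=T-T/(1+j\ell T)$, where $\ell>0$. Then $s_j=1/T+j\ell$ and $\ell^\pm=\ell$.

Suppose that $\ell<2\pi$ and $0<\gamma<\pi^2/\ell^2-1/4$. Truncate the nonlinearity outside $|x|\le1$, so that (H) holds, and apply Theorem 3.1. The maximum principle gives

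$$|x(t,z)|\le e^{LT}\max(1,G)\|x_0\|_{L^\infty}.$$

For sufficiently small $\|x_0\|_{L^\infty}$ the truncation is inactive, and (3.1) holds for (5.1). For instance, $\ell=\pi$ allows every $\gamma<3/4$.

Theorem 3.3 applies to every bounded trajectory of (5.1), after a truncation outside its range. Thus, for $\ell=\pi$, no nonzero bounded trajectory decays with an exponent $\gamma>3/4$. For $\ell>2\pi$, no bounded trajectory with $x_0\ne0$ tends to zero at time $T$.

## 6. Concluding Remarks

Globally Lipschitz reaction-diffusion equations can be driven to zero by held Dirichlet inputs on known schedules, when the sampling periods are a small multiple of $(T-t)^2$. On the unit interval with one actuated end, the critical multiple is $2\pi$ for every reaction term satisfying (H).

The results do not decide 1-D schedules with $\ell^-\le2\pi\le\ell^+$, or the exact constant for a general domain. Neumann actuation and explicit formulas for the feedback maps are also left for future work.

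## References

[1] I. Karafyllis and M. Krstic, "Sampled-Data Boundary Feedback Control of 1-D Parabolic PDEs", arXiv, January 2017; *Automatica*, 87, 2018.

[2] H. Logemann, R. Rebarber and S. Townley, "Stability of Infinite-Dimensional Sampled-Data Systems", *Trans. Amer. Math. Soc.*, 355, 2003.

[3] E. Fridman and A. Blighovsky, "Robust Sampled-Data Control of a Class of Semilinear Parabolic Systems", *Automatica*, 48, 2012.

[4] N. Espitia, I. Karafyllis and M. Krstic, "Event-Triggered Boundary Control of Constant-Parameter Reaction-Diffusion PDEs: A Small-Gain Approach", *Automatica*, 128, 2021.

[5] H. O. Fattorini and D. L. Russell, "Exact Controllability Theorems for Linear Parabolic Equations in One Space Dimension", *Arch. Ration. Mech. Anal.*, 43, 1971.

[6] A. V. Fursikov and O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.

[7] J.-M. Coron and H.-M. Nguyen, "Null Controllability and Finite Time Stabilization for the Heat Equations with Variable Coefficients in Space in One Dimension via Backstepping Approach", *Arch. Ration. Mech. Anal.*, 225, 2017.

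[8] K. D. Phung, G. Wang and Y. Xu, "Impulse Output Rapid Stabilization for Heat Equations", arXiv:1611.10075.

[9] W. Zouhair, G. El Guermai and I. Ouelddris, "Finite-Time Stabilization via Impulse Control of Degenerate Singular Parabolic Equations", arXiv:2604.01311.

[10] J. Dardé and S. Ervedoza, "On the Reachable Set for the One-Dimensional Heat Equation", *SIAM J. Control Optim.*, 56, 2018.

[11] L. Escauriaza, C. E. Kenig, G. Ponce and L. Vega, "Hardy's Uncertainty Principle, Convexity and Schrödinger Evolutions", *J. Eur. Math. Soc.*, 10, 2008.

[12] L. Escauriaza, G. Seregin and V. Šverák, "Backward Uniqueness for Parabolic Equations", *Arch. Ration. Mech. Anal.*, 169, 2003.

[13] K. Liu and E. Fridman, "Wirtinger's Inequality and Lyapunov-Based Sampled-Data Stabilization", *Automatica*, 48, 2012.

[14] A. Kulikov, F. Nazarov and M. Sodin, "Fourier Uniqueness and Non-Uniqueness Pairs", arXiv:2306.14013.

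[15] A. E. Ingham, "Some Trigonometrical Inequalities with Applications to the Theory of Series", *Math. Z.*, 41, 1936.

[16] A. Eremenko and D. Novikov, "Oscillation of Fourier Integrals with a Spectral Gap", arXiv:math/0301060.

[17] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer, 1972.

[18] K. Fan, "Fixed-Point and Minimax Theorems in Locally Convex Topological Linear Spaces", *Proc. Nat. Acad. Sci. USA*, 38, 1952.

[19] F. Ammar-Khodja, A. Benabdallah, M. González-Burgos and L. de Teresa, "Recent Results on the Controllability of Linear Coupled Parabolic Problems: A Survey", *Math. Control Relat. Fields*, 1, 2011.

[20] J.-L. Lions and B. Malgrange, "Sur l'unicité rétrograde dans les problèmes mixtes paraboliques", *Math. Scand.*, 8, 1960.

## Appendix

**Proof of Lemma 4.1:** The conjugation formulas follow from

$$\nabla\Phi_0=2\mu sz,\qquad\Delta\Phi_0=2\mu ns,\qquad\partial_s\Phi_0=\mu|z|^2-E.$$

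Formula (4.1) is an integration by parts. Differentiating it gives

$$2\langle w_s,Sw\rangle=\frac d{ds}\langle Sw,w\rangle-2s^{-3}\|\nabla w\|^2-E'\|w\|^2.$$

For $\mathcal Z=z\cdot\nabla+n/2$, Rellich's identity and an integration by parts give

$$\langle\mathcal Zw,\Delta w\rangle=-\|\nabla w\|^2+\frac12\int_{\partial\Omega}(z\cdot\nu)|\partial_\nu w|^2,$$

$$\langle\mathcal Zw,|z|^2w\rangle=-\|zw\|^2,\qquad\langle\mathcal Zw,w\rangle=0.$$

Insert these in $-2\langle Dw,Sw\rangle=2\langle w_s,Sw\rangle-(8\mu/s)\langle\mathcal Zw,Sw\rangle$ and integrate in $s$. This gives (4.2). ◁

**Proof of Lemma 4.3:** Put $g=E-\mu$, and write $h(s)=\int\hat h(\upsilon)e^{i\upsilon(s-\bar s)}d\upsilon$. The assumptions give $|\hat h^{(m)}|\le C_m'\kappa^{-1-m}$, and the support of $\hat h$ has length at most $C\kappa$. Define

$$\mathsf m(\lambda,y)=\frac{\sin(y\sqrt\lambda)}{\sqrt\lambda},\qquad v(s,y)=\int\hat h(\upsilon)\,e^{(g+i\upsilon)(s-\bar s)}\,\mathsf m(g+i\upsilon,y)\,d\upsilon.$$

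The function $\mathsf m$ is entire in $\lambda$. The function $v$ is real and odd in $y$, and it satisfies $v_s+v_{yy}=0$ and $v_y(s,0)=e^{g(s-\bar s)}h(s)$.

The inequality $|\operatorname{Im}\sqrt\lambda|\le p$ is equivalent to $(\operatorname{Im}\lambda)^2\le4p^2(\operatorname{Re}\lambda+p^2)$. It therefore holds at the points $\lambda=g+i\upsilon$ with $|\upsilon|\le\sigma(E)$.

Fix $p_1\in(p,2\mu)$. For a small $c>0$, independent of $E$, the discs of radius $c\kappa$ about these points satisfy

$$|\operatorname{Im}\sqrt\lambda|\le\frac{p+p_1}2,\qquad C^{-1}\kappa^2\le1+|\lambda|\le C\kappa^2.$$

For large $\kappa$, this follows from $|d\sqrt\lambda/d\lambda|\le C/\kappa$. For bounded $\kappa$, it follows from uniform continuity. Cauchy's estimate then gives

$$|\partial_\lambda^m\partial_y^l\mathsf m|\le C_m'\kappa^{l-1-m}e^{p_1|y|},\qquad l=0,1,2,$$

at the centers of the discs. Integrating by parts in $\upsilon$, we obtain

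$$|\partial_y^lv|\le C_m'\kappa^{l-1}\omega^me^{g(s-\bar s)+p_1|y|}.$$

The classical Appell transform $\psi_0(s,\eta)=s^{1/2}e^{-s\eta^2/4}v(s,s\eta)$ is odd in $\eta$. Direct differentiation shows that $\partial_s\psi_0+s^{-2}\partial_\eta^2\psi_0=0$. For $l=0,1,2$,

$$|\partial_\eta^l\psi_0|\le C_m'\kappa^{l-1}s^{l+1/2}(1+|\eta|)^l\omega^m\exp\big(g(s-\bar s)+(p_1|\eta|-\eta^2/4)s\big).\tag{A.1}$$

Put $\eta=1-z$ and

$$\psi(s,z)=\sum_{k\in\mathbb Z}\psi_0(s,\eta+2k).$$

The sum is odd and $2$-periodic in $\eta$, so it vanishes at $z=1$ and $z=0$.

The function $p_1y-y^2/4$ has its maximum at $y=2p_1<1$. For $\eta\in[0,1]$, the term $k=0$ therefore has the largest exponent in (A.1), and the bounds for the other terms sum to a bounded multiple of its bound. With $c_0=2\mu-p_1$,

$$p_1\eta-\eta^2/4\le\mu(2\eta-\eta^2)-c_0\eta=\mu(1-z^2)-c_0(1-z).$$

Together with $\psi_s=-s^{-2}\psi_{zz}$, this proves (4.7).

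At $\eta=0$, the term $k=0$ has $\eta$-derivative $s^{3/2}e^{g(s-\bar s)}h$. By (A.1), the other terms contribute at most $C_m's^{3/2}e^{g(s-\bar s)}\omega^me^{-(1-2p_1)s}$. Since $1-2p_1\ge c_0$, this proves (4.8). ◁
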